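# A Short Proof of the Stochastic-Code Authentication Capacity with Causal Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakshi, Prabhakaran, Dey, and Kosut considered authentication over a finite arbitrarily varying channel whose adversary sees the past outputs, with error averaged over a uniform message. Their main result states that the capacity of stochastic codes, with or without feedback, is zero if the channel is distribution-overwritable and equals the no-adversary capacity otherwise. We give a short proof that uses no coding result beyond Shannon's theorem for the no-adversary channel. The same construction reaches the no-adversary capacity with deterministic codes when the channel is not I-overwritable, a case in which only positivity was known. We also show that their converse for deterministic codes is false as stated, since the bit-flip channel is I-overwritable and has deterministic capacity one. We prove that converse under the added assumption that the no-adversary output distributions have a common support.

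## I. Introduction

An authenticating receiver must recover the message when the channel is left alone. Under attack it may reject the transmission, but it must not accept a false message. We study this task on an arbitrarily varying channel (AVC) $W_{Y|X,S}$, where a distinguished state $s_0$ represents the absence of an attack.

Kosut and Kliewer [2] showed that, against an adversary who sees nothing of the transmission, the authentication capacity is either zero or the no-adversary capacity $C_{s_0}$. A condition called overwritability decides which. Two weaker conditions, *I-overwritability* and *distribution-overwritability*, arose in the study of adversaries with a non-causal view of the codeword [3]–[5].

Bakshi, Prabhakaran, Dey, and Kosut [1] treat an adversary who sees the past outputs. Their main result [1, Thms. 5 and 6] is that distribution-overwritability governs the same dichotomy for stochastic codes. Their converse stops a posterior process at a threshold, samples a guess and a decoy, and applies a hybrid argument. Their achievability first builds a positive-rate code from a family of sets with controlled overlaps and the Azuma–Hoeffding inequality. It then composes that code with an Ahlswede–Dueck identification code [6] and a channel code.

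*This work:* Two observations remove most of these steps.

First, the adversary has no need to wait or to guess the message. It always knows the conditional distribution of the next input, and distribution-overwritability asks for nothing more. It can therefore simulate the transmission of an independent message from the first symbol on.

Second, there is no need for an intermediate code of positive rate. A hash of the message has only $O(\log n)$ bits, so we can spend about $\sqrt n$ channel uses on each bit separately. A variance bound then suffices.

*Main results and organization:* We use the model of [1], with finite alphabets and average error. With or without encoder feedback, we prove the following.

1. The stochastic capacity is zero for distribution-overwritable channels and is $C_{s_0}>0$ for all others (Theorem 1). This is the full content of [1, Thms. 5 and 6].
2. The deterministic capacity is $C_{s_0}>0$ if the channel is not I-overwritable (Theorem 2(i)). This strengthens the achievability half of [1, Thm. 7] and answers the question of [1, Remark 8] for these channels.
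3. The deterministic capacity is zero if the channel is I-overwritable and the distributions $W(\cdot|x,s_0)$ have a common support (Theorem 2(ii)). The converse half of [1, Thm. 7] omits the support assumption, and it is false without it (Proposition 3).

**Table I.** Capacities proved here ("OW" means overwritable).

| Channel | Stochastic | Deterministic |
|---|---|---|
| Not I-OW | $C_{s_0}$ | $C_{s_0}$ |
| I-OW, not distribution-OW, common support | $C_{s_0}$ | $0$ |
| I-OW, not distribution-OW, no common support | $C_{s_0}$ | open in general; $1$ for the bit-flip channel |
| Distribution-OW | $0$ | $0$ |

Sections II and III give the model and the statements. Sections IV–VI contain the whole proof of Theorem 1, which also yields Theorem 2(i). The appendices concern only the deterministic converse and its counterexample.

*Other related work:* The components of the proof have clear precedents. Following a channel code with a short tag is the architecture of [7], [4], and [1]. Contrasting a fixed symbol with a random input comes from [4], and centering each output at its conditional law comes from [1]. Our two-slot encoding of a bit adapts the on–off Manchester signaling of integrity codes [8].

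Sending a key and a polynomial hash over a narrow authenticated link is standard in manual authentication [9], [10]. It serves here as an explicit identification code. Using part of a uniform message in place of encoder randomness is a familiar device for AVCs (cf. [11]).

Our attack on stochastic codes is a sequential form of the simulation attacks in [12] and [2]. The attack in Appendix A is the wait-and-overwrite attack of [1], with a different stopping rule and analysis.

## II. Preliminaries

### A. Notation

We write $[N]=\{1,\dots,N\}$ and $y^t=(y_1,\dots,y_t)$, and take logarithms to base 2. Distributions on a finite set are viewed as vectors, with Euclidean norm $\|\cdot\|$. The point mass at $a$ is $\mathbf 1_a$.

### B. Channel and codes

The memoryless channel $W(y|x,s)$ has finite input, state, and output alphabets $\mathcal X,\mathcal S,\mathcal Y$. For $x\in\mathcal X$ and distributions $P$ on $\mathcal X$ and $Q$ on $\mathcal S$, put
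$$
V_x\triangleq W(\cdot|x,s_0),\qquad W_{P,Q}\triangleq\sum_{x,s}P(x)Q(s)W(\cdot|x,s).
$$
The Shannon capacity of the channel $V$ is $C_{s_0}$.

An $(N,n)$ code carries a message $M$ that is uniform on $[N]$. It consists of encoding kernels $F_t(x_t|m,x^{t-1},y^{t-1})$ for $t\in[n]$, and a decoder with output $\hat M=\phi(Y^n)\in[N]\cup\{\mathsf{REJECT}\}$. General codes are called *stochastic*, and codes whose kernels are point masses are called *deterministic*. A code has *no feedback* if its kernels ignore $y^{t-1}$.

### C. Adversarial strategies and error metric

A strategy is a sequence of kernels $Q_t(s_t|s^{t-1},y^{t-1})$, which may depend on the code. Given the past
$$
\mathcal F_{t-1}\triangleq(M,X^{t-1},S^{t-1},Y^{t-1}),
$$
the input $X_t$ and the state $S_t$ are drawn independently from their kernels, and then $Y_t\sim W(\cdot|X_t,S_t)$. Let $\Pr_0$ denote probability when every state is $s_0$. The authentication error is $\varepsilon\triangleq e_0+e_1$, where
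$$
e_0\triangleq\Pr\nolimits_0(\hat M\ne M),\qquad e_1\triangleq\sup_{\text{strategies}}\Pr\bigl(\hat M\notin\{M,\mathsf{REJECT}\}\bigr).
$$
An adversary with private coins is a mixture of deterministic strategies. Hence $e_1$ does not change if we allow private coins, or if we allow only deterministic strategies.

A rate $R$ is achievable if some sequence of $(\lceil2^{nR}\rceil,n)$ codes has $\varepsilon\to0$. It is enough to find such codes with $2^{nR}\le N\le2^{nR+1}$, because discarding at most half the messages at most doubles $\varepsilon$. The suprema of the achievable rates are denoted $C^\bullet_{\rm auth,stoch}$ and $C^\bullet_{\rm auth,det}$, where $\bullet\in\{\text{fb},\text{no-fb}\}$.

The only coding result we quote is Shannon's theorem [13, Thms. 7.7.1 and 7.12.1]. At every rate below $C_{s_0}$, the channel $V$ has deterministic codes without feedback whose maximal error tends to zero. At no rate above $C_{s_0}$ can the average error tend to zero, even with feedback. The second statement extends to stochastic encoders by fixing their coins. Since $\varepsilon\ge e_0$, all four authentication capacities are at most $C_{s_0}$.

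## III. Main results

### A. Overwritability conditions

**Definition 1** ([4], [1]). The channel is *distribution-overwritable* if, for each input distribution $P$ and each $x'\in\mathcal X$, some state distribution $Q$ satisfies
$$
W_{P,Q}=V_{x'}.\tag{1}
$$

**Definition 2** ([3]). The channel is *I-overwritable* if (1) has a solution $Q$ for each point mass $P$ and each $x'\in\mathcal X$.

A pair $(P,x')$ for which (1) has no solution is called a *witness*. If a witness exists, then $C_{s_0}>0$. Indeed, if $C_{s_0}=0$ then all the $V_x$ coincide, and $Q=\mathbf 1_{s_0}$ solves (1).

### B. Authentication capacity and positivity conditions

**Theorem 1** (Stochastic codes; [1, Thms. 5 and 6]). *For $\bullet\in\{\text{fb},\text{no-fb}\}$,*
$$
C^\bullet_{\rm auth,stoch}=\begin{cases}0&\text{if $W$ is distribution-overwritable,}\\ C_{s_0}>0&\text{otherwise.}\end{cases}
$$

**Theorem 2** (Deterministic codes). *Let $\bullet\in\{\text{fb},\text{no-fb}\}$.*

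*(i) If $W$ is not I-overwritable, then $C^\bullet_{\rm auth,det}=C_{s_0}>0$.*

*(ii) If $W$ is I-overwritable and the distributions $V_x$, $x\in\mathcal X$, all have the same support, then $C^\bullet_{\rm auth,det}=0$.*

**Proposition 3** (Counterexample to [1, Thm. 7]). *The binary channel $Y=X\oplus S$ with $s_0=0$ is I-overwritable, and it has $C^{\text{no-fb}}_{\rm auth,det}=C^{\text{fb}}_{\rm auth,det}=1$.*

## IV. The simulation attack

The following bound proves the converse half of Theorem 1. It also shows that $\varepsilon\ge1-o(1)$ at every positive rate.

**Proposition 4.** *If $W$ is distribution-overwritable, then every $(N,n)$ stochastic feedback code has $\varepsilon\ge1-1/N$.*

### A. The attack

The adversary draws a uniform message $M'$, independent of $M$, and runs a private copy of the encoder. At each time $t$ it takes three steps.

1. It draws $X'_t\sim F_t(\cdot|M',X'^{\,t-1},Y^{t-1})$. Its view is now $H_t\triangleq(M',X'^{\,t},S^{t-1},Y^{t-1})$.
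2. It computes $P_t$, the conditional distribution of the true input $X_t$ given $H_t$.
3. It chooses $Q_t$ with $W_{P_t,Q_t}=V_{X'_t}$, and draws $S_t\sim Q_t$ with fresh coins.

Step 2 is well defined by induction on $t$: the joint law of $(H_t,X_t)$ depends only on the code and on the rules that produced $S_1,\dots,S_{t-1}$. Step 3 is possible by Definition 1.

### B. Proof of Proposition 4

Given $H_t$, the variables $X_t$ and $S_t$ are independent, with laws $P_t$ and $Q_t$. Hence
$$
\Pr(Y_t=y\mid H_t)=W_{P_t,Q_t}(y)=V_{X'_t}(y).
$$
The right side does not involve $S^{t-1}$, so it is also the law of $Y_t$ given $(M',X'^{\,t},Y^{t-1})$. By the chain rule,
$$
\Pr(M'=m,\,X'^{\,n}=x^n,\,Y^n=y^n)=\frac1N\prod_{t=1}^nF_t(x_t|m,x^{t-1},y^{t-1})\,V_{x_t}(y_t).
$$
This is the law of $(M,X^n,Y^n)$ with no adversary. Under the attack, therefore, $\Pr(\hat M=M')=1-e_0$, and
$$
e_1\ge\Pr(\hat M=M')-\Pr(M'=M)=1-e_0-\frac1N.\qquad\square
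$$

## V. Authenticating one bit

Fix a witness $(P,x')$. The set
$$
\mathcal K\triangleq\{W_{P,Q}: Q\text{ a distribution on }\mathcal S\}
$$
is compact and convex, and it does not contain $V_{x'}$. Let $2\delta>0$ be its Euclidean distance from $V_{x'}$.

*Encoder:* A bit $a$ occupies two slots, numbered 0 and 1, of $\ell$ channel uses each. Slot $a$ is filled with the symbol $x'$. Slot $1-a$ is filled with fresh independent samples from $P$.

*Decoder:* A slot *passes* if the empirical distribution $\widehat P$ of its outputs satisfies $\|\widehat P-V_{x'}\|<\delta$. If exactly one slot passes, the decoder outputs the number of that slot. Otherwise it rejects.

**Lemma 5.** *Suppose that a bit $a$, determined by $M$, is sent in this way at a fixed place in a transmission. Under every strategy, the decoder outputs $1-a$ with probability at most $1/(\ell\delta^2)$. With no adversary, it fails to output $a$ with probability at most $2/(\ell\delta^2)$.*

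*Proof.* Condition on $M$ and consider either slot. Let $\mu_t$ be the law of $Y_t$ given $\mathcal F_{t-1}$, and let $\bar\mu$ be the average of $\mu_t$ over the slot. The vectors $Z_t\triangleq\mathbf 1_{Y_t}-\mu_t$ satisfy $\mathbb E[Z_t|\mathcal F_{t-1}]=0$, so $\mathbb E\langle Z_r,Z_t\rangle=0$ for $r<t$. Also $\mathbb E\|Z_t\|^2=1-\mathbb E\|\mu_t\|^2\le1$. The average of the $Z_t$ over the slot is $\widehat P-\bar\mu$. Thus $\mathbb E\|\widehat P-\bar\mu\|^2\le1/\ell$, and
$$
\Pr\bigl(\|\widehat P-\bar\mu\|\ge\delta\bigr)\le\frac1{\ell\delta^2}.\tag{2}
$$

In slot $1-a$, given the past, the input has law $P$ and is independent of the state. So every $\mu_t$ lies in $\mathcal K$, whatever the strategy, and $\bar\mu\in\mathcal K$ by convexity. By the triangle inequality, this slot can pass only on the event in (2). This proves the first claim.

With no adversary, slot $a$ has $\bar\mu=V_{x'}$, so it fails to pass only on the event in (2). A union bound over the two slots proves the second claim. $\square$

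## VI. Achieving capacity (Theorems 1 and 2(i))

Fix a witness $(P,x')$ and a rate $0<R<C_{s_0}$. For large $n$, set
$$
\ell=\lceil\sqrt n\,\rceil,\qquad b=\lceil2\log n\rceil,\qquad k=\lceil nR\rceil-b,\qquad n_1=n-4b\ell.
$$
Since $k/n_1\to R$, there is a deterministic channel code for $V$ that carries $k$ bits in $n_1$ uses with error $\eta_n\to0$.

*Step 1: Message and tag.* Write the message as $M=(U,K)$, with $U\in\{0,1\}^k$ and $K$ in the field $\mathbb F_{2^b}$. There are $2^{\lceil nR\rceil}$ messages, and $U$ and $K$ are independent and uniform. To $u\in\{0,1\}^k$ associate the polynomial $h_u(z)\triangleq\sum_{i=1}^ku_iz^{i-1}$ over $\mathbb F_{2^b}$. The *tag* is the $2b$-bit string $(K,h_U(K))$.

*Step 2: Encoder and decoder.* The encoder first sends $U$ with the channel code. It then sends the tag bit by bit as in Section V, which takes the remaining $4b\ell$ uses.

The decoder obtains $\hat U\in\{0,1\}^k$ from the first $n_1$ outputs. It rejects if any tag bit is rejected. Otherwise it reads a tag $(\hat K,\hat h)$. It outputs $(\hat U,\hat K)$ if $\hat h=h_{\hat U}(\hat K)$, and rejects if not.

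*Step 3: Error analysis.* The output is correct whenever $U$ and all $2b$ tag bits are decoded correctly. By Lemma 5,
$$
e_0\le\eta_n+\frac{4b}{\ell\delta^2}.
$$

Now fix any strategy. A false message can be accepted only if some tag bit is inverted, or if the event
$$
\mathcal E\triangleq\{\hat U\ne U,\ h_{\hat U}(K)=h_U(K)\}
$$
occurs. Neither the encoder nor the adversary uses $K$ in the first $n_1$ steps, so $K$ is independent of $(U,\hat U)$. When $\hat U\ne U$, the polynomial $h_{\hat U}-h_U$ is nonzero and has fewer than $k$ roots. Therefore
$$
\Pr(\mathcal E)\le k2^{-b}.\tag{3}
$$
With Lemma 5 this gives $e_1\le2b/(\ell\delta^2)+k2^{-b}$. Altogether,
$$
\varepsilon\le\eta_n+\frac{6b}{\ell\delta^2}+k2^{-b}=\eta_n+O\!\left(\frac{\log n}{\sqrt n}\right)\longrightarrow0.
$$

The code uses no feedback, and $R<C_{s_0}$ was arbitrary. Together with the upper bound $C_{s_0}$ from Section II and Proposition 4, this proves Theorem 1.

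If $W$ is not I-overwritable, choose a witness in which $P$ is a point mass. The same code is then deterministic, which proves Theorem 2(i). $\square$

## VII. Conclusion

For stochastic codes, the capacity is decided by whether equation (1) can always be solved. If it can, the adversary simulates an independent transmission exactly. If it cannot, a witness authenticates single bits, and $O(\log n)$ such bits authenticate the whole message.

For deterministic codes under average error, one class remains open: channels that are I-overwritable, are not distribution-overwritable, and have no-adversary output distributions with unequal supports. Proposition 3 shows that the capacity can be positive in this class. We do not determine when it is positive there, or whether feedback affects the answer.

## References

[1] M. Bakshi, V. M. Prabhakaran, B. K. Dey, and O. Kosut, "Authentication over arbitrarily varying channels with causal adversaries," arXiv:2608.28939, 2026.

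[2] O. Kosut and J. Kliewer, "Authentication capacity of adversarial channels," in *Proc. IEEE Inform. Theory Workshop*, 2018.

[3] A. Beemer, E. Graves, J. Kliewer, O. Kosut, and P. Yu, "Authentication with mildly myopic adversaries," in *Proc. IEEE ISIT*, 2020, pp. 984–989.

[4] M. Bakshi and O. Kosut, "On authentication against a myopic adversary using stochastic codes," in *Proc. IEEE ISIT*, 2023; arXiv:2305.07292.

[5] M. Bakshi, A. Beemer, O. Kosut, E. Graves, J. Kliewer, and P. Yu, "Authentication against a myopic adversary," arXiv:2001.03593.

[6] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inform. Theory*, vol. 35, no. 1, pp. 15–29, 1989.

[7] N. Sangwan, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Multiple access channels with adversarial users," in *Proc. IEEE ISIT*, 2019, pp. 435–439.

[8] M. Čagalj, S. Čapkun, R. Rengaswamy, I. Tsigkogiannis, M. Srivastava, and J.-P. Hubaux, "Integrity (I) codes: Message integrity protection and authentication over insecure channels," in *Proc. IEEE Symp. Security and Privacy*, 2006.

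[9] C. Gehrmann, C. J. Mitchell, and K. Nyberg, "Manual authentication for wireless devices," *RSA CryptoBytes*, vol. 7, no. 1, 2004.

[10] M. Naor, G. Segev, and A. Smith, "Tight bounds for unconditional authentication protocols in the manual channel and shared key models," in *Proc. CRYPTO*, 2006.

[11] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie Verw. Gebiete*, vol. 44, pp. 159–175, 1978.

[12] U. M. Maurer, "Information-theoretically secure secret-key agreement by NOT authenticated public discussion," in *Proc. EUROCRYPT*, 1997, pp. 209–225.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## Appendix A. Proof of the deterministic converse (Theorem 2(ii))

The common support gives a finite $\rho\ge1$ with $V_x(y)\le\rho V_{x'}(y)$ for all $x,x',y$. Consider a deterministic feedback code with $N\ge2$ and inputs $x_t(m,y^{t-1})$. We show that $\varepsilon\ge1/(4\rho)$.

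*Stopping time:* Let $\pi_t(m)\triangleq\Pr_0(M=m\mid Y^t)$. By Bayes' rule,
$$
\pi_t(m)=\frac{\pi_{t-1}(m)\,V_{x_t(m,Y^{t-1})}(Y_t)}{\sum_{m'}\pi_{t-1}(m')\,V_{x_t(m',Y^{t-1})}(Y_t)}\le\rho\,\pi_{t-1}(m).\tag{4}
$$
Let $T$ be the first $t\in\{0,\dots,n\}$ with $\max_m\pi_t(m)\ge1/(2\rho)$, and let $G$ be the smallest message attaining that maximum. If there is no such $t$, put $T=\infty$ and $G=\hat M$.

If $T=0$, then $\pi_T(G)=1/N\le1/2$. If $1\le T\le n$, then $\pi_T(G)\le1/2$ by (4). If $T=\infty$, then $\pi_n(m)<1/2$ for every $m$. Hence
$$
\Pr\nolimits_0(M=G)\le\tfrac12.\tag{5}
$$

*The attack:* The adversary plays $s_0$ at all times $t\le T$. If $T\le n$, it then draws $M'\sim\pi_T$. At each later time it draws the state from a solution of (1), with $P$ the point mass at $x_t(G,Y^{t-1})$ and with $x'=x_t(M',Y^{t-1})$. Such a solution exists by I-overwritability.

*Error analysis:* Condition on a value of $Y^T$ with $T\le n$. The event $\{M=G\}$ has probability at least $1/(2\rho)$ and is independent of $M'$. Given this event, each later output is drawn from $V_{x_t(M',Y^{t-1})}$. So $(M',Y^n)$ then has the law that $(M,Y^n)$ has under $\Pr_0(\cdot\mid Y^T)$. Averaging over $Y^T$ gives
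$$
e_1\ge\Pr(T\le n,\ M=G,\ \hat M=M'\ne G)\ge\frac1{2\rho}\Pr\nolimits_0(T\le n,\ \hat M=M\ne G).
$$
In the last event the condition $T\le n$ is redundant, because $G=\hat M$ when $T=\infty$. By (5), that event has probability at least $\frac12-e_0$. Thus
$$
\varepsilon\ge e_0+\frac{1}{2\rho}\Bigl(\frac12-e_0\Bigr)\ge\frac1{4\rho}.\qquad\square
$$

## Appendix B. Bit-flip channel: I-overwritable with deterministic capacity one

We prove Proposition 3. The channel $Y=X\oplus S$ has $C_{s_0}=1$. It is I-overwritable, since the state $x\oplus x'$ turns $x$ into $x'$. Fix $0<R<1$. We reuse the code of Section VI with a different way of sending the tag bits.

*Code:* Keep $\ell$, $b$, and $n_1$. Enlarge the message to $(U,K,J_1,\dots,J_{2b})$, with each $J_i\in[\ell]$. Take $k$ to be the least integer with $2^{k+b}\ell^{2b}\ge2^{nR}$, so that again $k/n_1\to R$.

If the $i$th tag bit is $a$, the encoder sends it as a block of $2\ell$ symbols with a single 1, at position $a\ell+J_i$. The decoder rejects unless every received block contains exactly one 1. Otherwise it reads a tag bit and an index $\hat J_i$ from each block and applies the hash test of Section VI. If the test succeeds, it outputs $(\hat U,\hat K,\hat J_1,\dots,\hat J_{2b})$. This code is deterministic, uses no feedback, and has $e_0\le\eta_n$.

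*Error analysis:* Fix a deterministic strategy. Call block $i$ *moved* if it is received with a single 1 in the wrong position. Condition on $(U,K,J_1,\dots,J_{i-1})$. This fixes everything before block $i$, and leaves the true position $p$ of the 1 uniform over $\ell$ values.

Let $\sigma\in\{0,1\}^{2\ell}$ be the states that the strategy would play in this block if all of the block's inputs were 0. This sequence does not depend on $p$. Each state depends only on earlier outputs, so the actual states agree with $\sigma$ up to and including position $p$.

For the block to be moved, the adversary must flip position $p$ and exactly one other position. Then $p$ is the position of the first or the second 1 in $\sigma$. Hence each block is moved with probability at most $2/\ell$.

If no block is moved, a false message can be accepted only on the event $\mathcal E$. The bound (3) holds as before, so
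$$
e_1\le\frac{4b}{\ell}+k2^{-b}\longrightarrow0.
$$
Every rate below 1 is therefore achievable. $\square$

*The gap in the argument of [1]:* Lemma 10 of [1] concerns the first time that $\sum_m\pi_t(m)^2$ exceeds a small constant $\gamma$. It asserts that the value at that time exceeds $1/2$ with probability less than $1/4$. Its proof takes a bound on an expectation given $Y^{t-1}$ and applies it given that the crossing occurs at time $t$. That event also depends on $Y_t$.

The assertion fails for the $N$ unit vectors of length $N$ on a noiseless binary channel. There the sum equals $1/(N-t)$ until the 1 arrives, and equals 1 from then on. Its first value above $\gamma$ is thus 1 whenever $M\le N-1/\gamma$, an event whose probability tends to one. Both converses in [1] use this lemma. Proposition 4 shows that the conclusion for stochastic codes is nevertheless correct.

*Stochastic and deterministic codes still differ:* Consider $Y=X\oplus S\oplus Z$, with independent noise $Z\sim\mathrm{Bernoulli}(\theta)$ and $0<\theta<1/2$. This channel satisfies the hypotheses of Theorem 2(ii), so its deterministic capacity is zero. A uniform input gives a uniform output in every state, so the channel is not distribution-overwritable. By Theorem 1, its stochastic capacity is $C_{s_0}>0$.
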